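\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{df}[theorem]{Definition}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\title{A Welch--Peers theorem for proper scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a proper scoring rule replaces the log-likelihood in the Bayes formula, the counterpart of the Jeffreys prior is the square root of the determinant of the Godambe information. For a scalar parameter, the Jeffreys prior is probability matching: its posterior quantiles have coverage error $o(n^{-1/2})$. We ask whether the Godambe prior has the same property.

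The answer depends on how the score is calibrated. With the usual calibrations, even after an arbitrary correction for skewness, the property holds in every model only for the logarithmic score of a statistic, among smooth non-degenerate scoring rules. It holds for every regular scoring rule, however, if the curvature is set to the geometric mean of the expected and the observed Godambe information and an explicit cubic term is used. For a $d$-dimensional parameter we multiply the expected Godambe matrix by the $(d+1)$-th root of the ratio of the observed to the expected determinant. The classical equation for matching priors then holds, with the Godambe matrix in place of the Fisher matrix, for all scalar parameters of interest at once.
\end{abstract}

\section{Introduction}

Posterior distributions built from a loss function are used when the likelihood is intractable or too sensitive to outliers; see Pauli {\em et al.} (2011) and Ribatet {\em et al.} (2012) for composite likelihoods, and Bissiri {\em et al.} (2016) for a general account. Giummol\`e {\em et al.} (2019) develop this approach for proper scoring rules. They calibrate the score by the curvature adjustment of Chandler and Bate (2007), and call the result the SR-posterior. By maximizing an expected $\alpha$-divergence they obtain the default prior $\pi_G\propto|G|^{1/2}$, where $G$ is the Godambe information. We call it the Godambe prior.

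Giummol\`e {\em et al.} note that $\pi_G$ is invariant under reparametrization, as the Jeffreys prior is. The main frequentist argument for the Jeffreys prior is a different one. Welch and Peers (1963) showed that, for a scalar parameter, it is the only prior whose posterior quantiles have coverage error $o(n^{-1/2})$. Peers (1965), Tibshirani (1989) and Datta and Ghosh (1995) extended this to nuisance parameters; see Datta and Mukerjee (2004) for a review. It is natural to ask whether the Godambe prior inherits this property.

To our knowledge the question has not been addressed. The coverage theory of Miller (2021) and the learning rates of Lyddon {\em et al.} (2019) and Luo and Cacicedo Germano (2026) concern the normal limit, in which the prior plays no part. Syring and Martin (2019) calibrate numerically, one credible level at a time. Mameli and Ventura (2015) give higher-order frequentist corrections for scoring rules. Ventura {\em et al.} (2010) study a Jeffreys-type prior for quasi-likelihoods and examine its coverage by simulation, while Nakagawa and Hashimoto (2021) derive reference and moment matching priors for robust divergences. The closest results are those of Fang and Mukerjee (2006), Chang and Mukerjee (2008) and Mukerjee (2008) on empirical-type likelihoods for a mean. They show that matching constrains the skewness of the pseudo-likelihood as well as the prior, and the same happens here.

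We have two main results. The first is a Welch--Peers theorem for every regular proper scoring rule, in every dimension $d$. Let $\tilde G$ be the Godambe matrix at the estimate and $\hat G$ its empirical sandwich version. If the score is calibrated to have curvature
$$
\bigl(|\hat G|/|\tilde G|\bigr)^{1/(d+1)}\,\tilde G
$$
and a suitable third derivative, then the $n^{-1/2}$ coverage error is given by the classical formula with $G$ in place of the Fisher information. This holds for every smooth prior and every scalar parameter of interest, and we characterize all calibrations with this property. The second result is a converse for $d=1$. With the curvature of the SR-posterior, or with $\tilde G$, or with $\hat G$, the Godambe prior is matching in all models only if the scoring rule is a multiple of a marginal log-likelihood.

Section 2 fixes the setting. Section 3 gives the coverage expansion and the first result, and Section 4 gives the second. Section 5 treats the Hyv\"arinen and Tsallis scores, and Section 6 concludes. Proofs are collected in the Appendix.

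\section{Scoring rules and calibrated posteriors}

A scoring rule $S(x;q)$ is proper if $q=p$ minimizes $E_p\,S(X;q)$, and strictly proper if it is the only minimizer. Let $x_1,\dots,x_n$ be a random sample from $p_\theta$. Throughout, $\theta$ is the true value and $\vartheta$ a generic one. Put $S(x;\vartheta)=S(x;p_\vartheta)$, $S(\vartheta)=\sum_i S(x_i;\vartheta)$ and $u=-\partial S(x;\vartheta)/\partial\vartheta$. As in Dawid {\em et al.} (2016), let
$$
K(\theta)=-E_\theta(\partial u/\partial\theta^T),\qquad J(\theta)=E_\theta(uu^T),\qquad G=KJ^{-1}K,\qquad V=G^{-1}.
$$
Let $\tilde\theta$ minimize $S(\vartheta)$. A tilde denotes evaluation at $\tilde\theta$. The sample averages at $\tilde\theta$ corresponding to $K$ and $J$ are $\hat K$ and $\hat J$, and $\hat G=\hat K\hat J^{-1}\hat K$.

We call the model {\em regular} if the parameter set $\Theta\subset\mathbb{R}^d$ is compact and convex, $K$ and $J$ are positive definite and of class $C^2$, and the following hold at each interior point $\theta$.
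\begin{itemize}
\item[(R1)] $S(x;\cdot)$ is of class $C^4$. Its derivatives of orders one to four are bounded on $\Theta$ by a function of $x$ having all moments under $p_\theta$.
\item[(R2)] $E_\theta\{S(X;\vartheta)-S(X;\theta)\}>0$ for $\vartheta\neq\theta$.
\end{itemize}
All models below are regular, and all priors are positive and of class $C^2$. We write $R_n=O_*(a_n)$ if $P_\theta(|R_n|>a_nn^\epsilon)=o(n^{-1/2})$ for every $\epsilon>0$. Repeated indices are summed.

\subsection{Calibrations}

We consider posteriors proportional to $\pi(\vartheta)\exp\{L_n(\vartheta)\}$. Put $h=\vartheta-\tilde\theta$.

\begin{df}\label{cal}
A calibration is a data-dependent function $L_n:\Theta\to[-\infty,0]$ with the following properties at each interior $\theta$. Outside an event of probability $o(n^{-1/2})$, and with non-random constants, $L_n\le-c_0n|h|^2$ on $\Theta$ for some $c_0>0$, and
$$
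n^{-1}L_n(\vartheta)=-\tfrac12h^T\Gamma_nh+\tfrac16B_{ijk}h^ih^jh^k+O(|h|^4),\qquad |h|\le c_0.
$$
The symmetric arrays $\Gamma_n$ and $B$ satisfy
$$
\Gamma_n^{-1}=V(\theta)+\frac1n\sum_{r=1}^n\xi(x_r;\theta)+O_*(n^{-1}),\qquad B=\beta(\theta)+O_*(n^{-1/2}),
$$
where $\xi$ has mean zero and all moments. We call $\Gamma_n$ the curvature and $\beta$ the cubic term.
\end{df}

The definition keeps the maximum at $\tilde\theta$. Moving it by $O(n^{-1})$ has, to the order considered, the same effect as changing the prior, so without this requirement there would be no point in asking which prior is matching.

The SR-posterior has $L_n(\vartheta)=S(\tilde\theta)-S(\vartheta^*)$, where $\vartheta^*=\tilde\theta+Ch$ and $C^TKC=G$. We set $L_n=-\infty$ if $\vartheta^*\notin\Theta$. Since $C$ depends on the unknown parameter, we take a $C^2$ solution and evaluate it at $\tilde\theta$. This gives a calibration with $\Gamma_n=C^T\hat KC$.

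Any $\Gamma_n$ and $B$ as in Definition \ref{cal} can be obtained by a small change in this construction. Choose $C$ with $C^T\hat KC=\Gamma_n$, and put
\begin{equation}\label{warp}
\vartheta^*=\tilde\theta+C\left\{h+\frac{Q(h)}{1+\|Q\|^2|h|^2}\right\},
\end{equation}
where the quadratic map $Q$ is defined by
$$
\{\Gamma_nQ(h)\}_i=-\tfrac16\bigl(B_{ijk}+n^{-1}\tilde S_{rst}C_{ri}C_{sj}C_{tk}\bigr)h^jh^k .
$$
Here $\tilde S_{rst}$ are the third derivatives of $S(\vartheta)$ at $\tilde\theta$, and $\|Q\|=\max_{|h|=1}|Q(h)|$. The denominator keeps the length of the added term at most $|h|/2$. Quadratic transformations are a familiar way to remove skewness; see Hall (1992).

\subsection{Probability matching}

Let $\psi$ be a scalar parameter of interest, of class $C^3$ with non-vanishing gradient. Let $U_n$ be the posterior probability of $\{\vartheta:\psi(\vartheta)\le\psi(\theta)\}$. The coverage of the upper credible limit of level $\alpha$ is $P_\theta(U_n\le\alpha)$. The prior is {\em matching} for $\psi$ if, at each interior $\theta$,
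$$
P_\theta(U_n\le\alpha)=\alpha+o(n^{-1/2}).
$$
To allow for lattice data, we understand such expansions after integration in $\alpha$ against any smooth function with compact support in $(0,1)$. Theorem \ref{uno} shows that in the non-lattice case they also hold at each $\alpha$.

\section{Coverage of posterior quantiles}

Indices are raised with $V$ and lowered with $G$, and $[3]$ denotes the sum over the three cyclic permutations of $(i,j,k)$. Let $f=K^{-1}u(X;\theta)$ be the influence function of $\tilde\theta$, and put
$$
A^i_j=(K^{-1}\partial_ju)^i,\qquad M^i_{jk}=E_\theta(K^{-1}\partial_j\partial_ku)^i,
$$
$$
F^i_{jk}=M^i_{jk}+E_\theta(A^i_jf_k)+E_\theta(A^i_kf_j),\qquad \lambda^{ijk}=E_\theta(f^if^jf^k).
$$
With a calibration we associate the array $\rho^{ij,k}=E_\theta(\xi^{ij}f^k)$, which is the asymptotic covariance between the posterior variance and the estimator. For $\Gamma_n=\tilde G$ and $\Gamma_n=\hat G$ it equals, respectively,
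\begin{equation}\label{rho}
\rho_0^{ij,k}=V^{kl}\partial_lV^{ij},\qquad \rho_1^{ij,k}=\lambda^{ijk}+F^{i,jk}+F^{j,ik},
\end{equation}
as shown in the Appendix. Define
\begin{align*}
\chi^k&=G_{ij}(\rho_0^{ij,k}-\rho_1^{ij,k}),\\
\Omega^{ijk}&=(\rho^{ij,k}-\rho_0^{ij,k})[3],\\
\Delta^{ijk}&=\beta^{ijk}+\lambda^{ijk}+F^{i,jk}[3]-\rho^{ij,k}[3].
\end{align*}
Finally, let $c=\nabla\psi/(\nabla\psi^TV\nabla\psi)^{1/2}$ and $e=Vc$. A superscript $c$ denotes contraction with $c$, so that $\chi^c=\chi^ic_i$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(\alpha)$.

\begin{theorem}\label{uno}
For every calibration, prior and parameter of interest,
\begin{equation}\label{exp}
P_\theta(U_n\le\alpha)=\alpha+n^{-1/2}\phi(z_\alpha)\,R(z_\alpha)+o(n^{-1/2}),
\end{equation}
where
$$
R(z)=\frac{\partial_i(\pi e^i)}{\pi}+\frac12\chi^c+\frac12(\Delta+\Omega)^{cjk}G_{jk}-\frac16\Omega^{ccc}+\frac16\Delta^{ccc}(z^2-1).
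$$
If $c^Tf$ has a non-lattice distribution, then (\ref{exp}) holds at each $\alpha\in(0,1)$.
\end{theorem}

The first term of $R$ is the expression of Peers (1965) and Datta and Ghosh (1995), with $G$ in place of the Fisher information. The other terms do not involve the prior. The next theorem says exactly when they cancel.

\begin{theorem}\label{due}
The identity $R(z)=\partial_i(\pi e^i)/\pi$ holds for all $z$ and all $\psi$ if and only if
\begin{equation}\label{iff}
\Delta=0\qquad\text{and}\qquad \Omega^{ijk}=-\frac{1}{d+1}V^{ij}\chi^k[3].
\end{equation}
For every proper scoring rule and every regular model, there is a calibration of the form (\ref{warp}) with curvature and cubic term
\begin{align}
\Gamma_n^*&=\left(\frac{|\hat G|}{|\tilde G|}\right)^{1/(d+1)}\tilde G,\label{gstar}\\
\beta_*^{ijk}&=\frac12\lambda^{ijk}+\left(\rho_0^{ij,k}-\frac12\rho_1^{ij,k}-\frac{V^{ij}\chi^k}{d+1}\right)[3],\label{bstar}
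\end{align}
and it satisfies (\ref{iff}). With this calibration, $\pi$ is matching for $\psi$ if and only if
\begin{equation}\label{peers}
\nabla\cdot\left\{\frac{\pi\,G^{-1}\nabla\psi}{(\nabla\psi^TG^{-1}\nabla\psi)^{1/2}}\right\}=0 .
\end{equation}
In particular, let $d=1$ and $\omega=K/J$. Then, with the indices of $\beta_*$ lowered,
\begin{equation}\label{scalarstar}
\Gamma_n^*=(\tilde G\hat G)^{1/2},\qquad \beta_*=\tfrac12\omega^3E_\theta(u^3)-\tfrac32G',
\end{equation}
and the Godambe prior is the unique matching prior.
\end{theorem}

Both theorems are proved in the Appendix.

The calibration in Theorem \ref{due} depends neither on the prior, nor on $\psi$, nor on the credible level. It needs sample moments of derivatives of the score and the function $G$, which is also what $\pi_G$ needs. It does not need the likelihood. The known solutions of the matching equation can now be used for scoring rules. For instance, if $G_{1j}=0$ for $j>1$, then the matching priors for $\theta^1$ are $G_{11}^{1/2}g(\theta^2,\dots,\theta^d)$ with $g$ arbitrary, as in Tibshirani (1989).

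\section{The Godambe prior under the usual calibrations}

In this section $d=1$ and $\psi(\theta)=\theta$. For real $a$ and $b$, consider the curvature
\begin{equation}\label{ab}
\Gamma_n=\tilde G\,(\hat K/\tilde K)^a\,(\hat J/\tilde J)^{-b}.
\end{equation}
The SR-posterior has $(a,b)=(1,0)$. So does the magnitude adjustment, which multiplies the score by $\omega(\tilde\theta)$. The curvatures $\tilde G$ and $\hat G$ correspond to $(0,0)$ and $(2,1)$, while $\Gamma_n^*$ corresponds to $(1,\frac12)$.

Let $\ell'=\partial\log p_\theta/\partial\theta$ and $u'=\partial u/\partial\theta$. Assume that $E_\theta(u)$, $K$ and $J$ can be differentiated under the integral sign. Then $\omega u$ is the projection of $\ell'$ on $u$. Put
$$
\tau_K=\frac{E_\theta\{(\ell'-\omega u)u'\}}{K},\qquad
\tau_J=\frac{E_\theta\{(\ell'-\omega u)u^2\}}{J},
$$
$$
\delta_{a,b}=(a-1)\tau_K+(b-\tfrac12)\tau_J .
$$

\begin{corollary}\label{tre}
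For a calibration with curvature (\ref{ab}) and cubic term $\beta$,
$$
G^{1/2}R(z)=\Bigl(\log\frac{\pi}{\pi_G}\Bigr)'-\delta_{a,b}+\frac D6(z^2+2),\qquad D=\frac{\beta-\beta_*}{G}+3\delta_{a,b}.
$$
Hence $\pi$ is matching if and only if $D\equiv0$ and
\begin{equation}\label{piab}
\pi(\theta)\propto\pi_G(\theta)\exp\left\{\int^\theta\delta_{a,b}(t)\,dt\right\}.
\end{equation}
\end{corollary}

There are thus two obstacles. If $D$ does not vanish, no prior is matching, and this can be remedied by changing the cubic term. The factor separating (\ref{piab}) from $\pi_G$ does not depend on the cubic term. We now determine the scoring rules for which this factor is constant in every model.

Let $\cB$ be either $L^\infty(\mu)$, for a probability measure $\mu$, or the space of $C^\infty$ functions on a compact Riemannian manifold with normalized volume $\mu$. The first case includes finite sample spaces. Let $\cP$ be a non-empty convex open subset of the densities in $\cB$ that are bounded away from zero. We call $S$ {\em smooth} if $p\mapsto S(\cdot;p)$ maps $\cP$ into $\cB$ and has jointly continuous directional derivatives of all orders; see Hamilton (1982, Part I) for this calculus. The Tsallis and Hyv\"arinen scores and the pairwise likelihood are examples. A model is now a smooth map from $\Theta$ into $\cP$. We call $S$ {\em non-degenerate} if $K$ is non-singular in at least one two-parameter model. This excludes, for example, rules that score only the probability of a single event.

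\begin{theorem}\label{quattro}
Let $S$ be a smooth non-degenerate proper scoring rule on $\cP$, and let $a-b\ne\frac12$. The following are equivalent.
\begin{itemize}
\item[(i)] In every regular one-parameter model, $\pi_G$ is matching for some calibration with curvature (\ref{ab}).
\item[(ii)] There are a constant $\eta>0$, a $\sigma$-field $\cF$ and a function $k$ such that
$$
S(x;p)=-\eta^{-1}\log E_\mu(p\,|\,\cF)(x)+k(x),\qquad p\in\cP .
$$
\end{itemize}
If they hold and $S$ is strictly proper, then $S(x;p)=-\eta^{-1}\log p(x)+k(x)$.
\end{theorem}

The proofs of Corollary \ref{tre} and Theorem \ref{quattro} are in the Appendix.

The rule in (ii) is the logarithmic score for the part of the observation described by $\cF$. The hypothesis on $(a,b)$ covers the SR-posterior and every weighted geometric mean $\tilde G^{1-t}\hat G^t$ with $t\neq\frac12$. Among these means, equal weights therefore work for all scoring rules, and any other weights work only for marginal likelihoods. The theorem is local, since $\cP$ can be an arbitrarily small convex neighbourhood of a given density.

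\section{Examples}

We return to two scores considered by Giummol\`e {\em et al.} (2019), with the parameter restricted to a compact set. The numbers below are values of the asymptotic formulae, not simulation results.

\subsection{Hyv\"arinen score for the von Mises distribution}

Let $p_\kappa(x)\propto\exp(\kappa\cos x)$ on the circle. The Hyv\"arinen score is $-\kappa\cos x+\frac12\kappa^2\sin^2x$, so that $u=\cos x-\kappa\sin^2x$. Let $A=I_1(\kappa)/I_0(\kappa)$ be the mean of $\cos X$. Integration by parts gives $E\{u\,g(\cos X)\}=E\{\sin^2X\,g'(\cos X)\}$ for smooth $g$. It follows that $K=A/\kappa$ and, with $m=(1-2K)/\kappa$,
$$
J=2-3K,\quad K'=m-AK,\quad E(u^3)=32m-8A,\quad E(\ell'u^2)=3AK-7m .
$$
The score is quadratic in $\kappa$, so the SR-posterior has $\beta=0$ and $D=-\beta_*/G-\frac32\tau_J$. As $\kappa\to0$,
$$
\tau_J=-\kappa/4+O(\kappa^3),\qquad D=-3\kappa/2+O(\kappa^3).
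$$
Since $D$ is analytic, it vanishes on no interval. Thus no prior is matching for this SR-posterior.

At $\kappa=3$ we have $G=0.0613$, $\tau_J=-0.0507$ and $D=-0.747$. With the prior $\pi_G$, the upper $95\%$ credible limit has coverage about $0.95-0.255\,n^{-1/2}$, which is $0.914$ for $n=50$. The calibration (\ref{scalarstar}) removes the $n^{-1/2}$ term at all levels, with the same prior.

\subsection{Tsallis score for the normal distribution}

Let $X\sim N(0,\sigma^2)$, $\theta=\log\sigma$ and $Z=X/\sigma$, so that $\ell'=Z^2-1$. For the Tsallis score with index $\gamma$, the function $u$ is proportional to
$$
\bar u=\ell'e^{-(\gamma-1)Z^2/2}-E\{\ell'e^{-(\gamma-1)Z^2/2}\}.
$$
Here $\pi_G(\sigma)\propto1/\sigma$ is also the Jeffreys prior. For $\gamma=1.25$, normal integrals give
$$
E(\ell'\bar u)=1.1806,\quad E(\bar u^2)=0.7845,\quad E(\ell'\bar u^2)=1.6018,\quad E(\bar u^3)=0.8609,
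$$
and hence $\tau_J=0.390$. With the curvature of the SR-posterior, the only prior that can be matching is therefore $\sigma^{-1-\tau_J/2}\approx\sigma^{-1.195}$, whatever the cubic term. With (\ref{scalarstar}) the matching prior is $1/\sigma$.

If the mean $\mu$ is also unknown, then $G(\mu,\sigma)$ is $\sigma^{-2}$ times a constant diagonal matrix, and the exponent in (\ref{gstar}) is $1/3$. Equation (\ref{peers}) reads $\partial_\mu(\sigma\pi)=0$ for $\mu$ and $\partial_\sigma(\sigma\pi)=0$ for $\sigma$. For every $\gamma$, the unique prior matching for both is $1/\sigma$, as it is for the likelihood.

\section{Conclusions}

The Godambe prior is in general not matching for the SR-posterior, and the exceptions that work in all models are marginal likelihoods. The defect lies in the calibration. Under (\ref{gstar}) and (\ref{bstar}), the Godambe matrix plays the part of the Fisher matrix in probability matching to order $n^{-1/2}$, with or without nuisance parameters.

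Coverage has been computed under the model, as is usual for matching priors. Under misspecification $\tilde G$ need not estimate the inverse variance of $\tilde\theta$, and we make no claim for (\ref{gstar}) in that case. We have also not studied the term of order $n^{-1}$, which governs two-sided intervals.

\section*{Appendix}

\subsection*{Preliminary expansions}

By Markov's inequality for high moments, a centred average of variables having all moments is $O_*(n^{-1/2})$. By (R1), Chebyshev's inequality and a finite net in $\Theta$, the function $n^{-1}\{S(\vartheta)-S(\theta)\}$ and its Hessian are uniformly within any fixed distance of their means, outside an event of probability $O(n^{-1})$. Outside such an event the derivatives of $S/n$ up to order four are also bounded. By (R2) and $K>0$, the estimate $\tilde\theta$ then lies inside a small ball about $\theta$ on which $S/n$ is strongly convex, and
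\begin{equation}\label{growth}
S(\vartheta)-S(\tilde\theta)\ge c_1n|\vartheta-\tilde\theta|^2,\qquad\vartheta\in\Theta,
\end{equation}
for some $c_1>0$. Strong convexity also gives $\tilde\theta-\theta=O_*(n^{-1/2})$.

Let $Y$, $\mathbb{A}$ and $\Xi$ be the centred sums of $f$, $A$ and $\xi$ over the sample, divided by $n^{1/2}$. Since $E_\theta(A)=-I$, expansion of the estimating equation gives
\begin{equation}\label{est}
n^{1/2}(\tilde\theta-\theta)^i=Y^i+n^{-1/2}\bigl(\mathbb{A}^i_jY^j+\tfrac12M^i_{jk}Y^jY^k\bigr)+O_*(n^{-1}).
\end{equation}
In the same way, with errors $O_*(n^{-1})$,
\begin{align*}
(K^{-1}\hat K-I)^i_j&=-n^{-1/2}(\mathbb{A}^i_j+M^i_{jl}Y^l),\\
(K^{-1}\hat JK^{-1})^{ij}&=n^{-1}\textstyle\sum_r f^i(x_r)f^j(x_r)+n^{-1/2}E_\theta(A^i_lf^j+A^j_lf^i)Y^l .
\end{align*}
Hence $\hat G^{-1}$ has the form required in Definition \ref{cal}, with $\xi^{ij}=f^if^j-V^{ij}+\nu^{ij}+\nu^{ji}$, where
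$$
\nu^{ij}=E_\theta(A^i_lf^j)f^l+(A+I)^i_lV^{lj}+M^i_{lr}V^{lj}f^r .
$$
Since $E_\theta(\nu^{ij}f^k)=F^{i,jk}$, this gives $\rho_1$ in (\ref{rho}). For $\tilde G^{-1}$ we have $\xi^{ij}=f^l\partial_lV^{ij}$, which gives $\rho_0$.

It remains to check (\ref{warp}). Outside an event of probability $o(n^{-1/2})$, the quantities $C$, $C^{-1}$ and $Q$ are bounded. Then $|\vartheta^*-\tilde\theta|$ is at least a fixed multiple of $|h|$, and (\ref{growth}) gives the global bound on $L_n$. Taylor's formula gives
$$
n^{-1}L_n=-\tfrac12h^T\Gamma_nh-h^T\Gamma_nQ(h)-\tfrac1{6n}\tilde S_{rst}(Ch)^r(Ch)^s(Ch)^t+O(|h|^4),
$$
and the two cubic terms add up to $\frac16B_{ijk}h^ih^jh^k$.

\subsection*{Proof of Theorem \ref{uno}}

\begin{proof}
Multiply $\psi$ by a positive constant so that $\nabla\psi(\theta)=c$. Write $\psi''$ for its Hessian at $\theta$, and put $\psi_V=\psi''_{ij}V^{ij}$ and $\psi_e=\psi''(e,e)$.

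We first expand the posterior probability. Let $w=n^{1/2}(\vartheta-\tilde\theta)$. Use the local expansion of $L_n$ on $|w|\le n^\epsilon$ and the global bound elsewhere. The posterior density of $w$ is then, up to an error $O_*(n^{-1})$ in $L^1$, the $N(0,\Gamma_n^{-1})$ density multiplied by
\begin{equation}\label{factor}
1+n^{-1/2}\bigl(w^i\partial_i\log\pi+\tfrac16\beta_{ijk}w^iw^jw^k\bigr).
\end{equation}
The coefficients are evaluated at $\theta$. The correction is odd, so it does not affect the normalizing constant. Put
$$
N_n^2=\nabla\tilde\psi^T\Gamma_n^{-1}\nabla\tilde\psi,\qquad t_n=n^{1/2}\{\psi(\tilde\theta)-\psi(\theta)\}/N_n,\qquad y=\nabla\tilde\psi^Tw/N_n .
$$
Write $w=ye_n+w_\perp$, where $e_n=\Gamma_n^{-1}\nabla\tilde\psi/N_n=e+O_*(n^{-1/2})$. Under the normal density, $y$ is standard normal and independent of $w_\perp$, whose variance is $V-ee^T+O_*(n^{-1/2})$. On $|w|\le n^\epsilon$, the event $\psi(\vartheta)\le\psi(\theta)$ is
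$$
y\le-t_n-\tfrac12n^{-1/2}\psi''(w_\perp-t_ne,\,w_\perp-t_ne)+O_*(n^{-1+3\epsilon}).
$$
Given $y$, the bracket in (\ref{factor}) has limiting mean
$$
m_0\,y+\tfrac16\beta^{ccc}(y^3-3y),\qquad m_0=e^i\partial_i\log\pi+\tfrac12\beta^{cjk}G_{jk}.
$$
Integrating over the event, and recalling that $\epsilon$ is arbitrary, we obtain
\begin{equation}\label{post}
U_n=\Phi\{-t_n-n^{-1/2}R_1(t_n)\}+O_*(n^{-1}),
\end{equation}
where
$$
R_1(z)=m_0+\tfrac12\psi_V+(\tfrac16\beta^{ccc}+\tfrac12\psi_e)(z^2-1).
$$

We next find the sampling distribution. Let $Z_n=c^TY$. From (\ref{est}) and
$$
N_n^2=1+n^{-1/2}\{\Xi^{cc}+2\psi''(e,Y)\}+O_*(n^{-1}),
$$
we have $t_n=Z_n+n^{-1/2}q+O_*(n^{-1})$, where
$$
q=c_i(\mathbb{A}^i_jY^j+\tfrac12M^i_{jk}Y^jY^k)+\tfrac12\psi''(Y,Y)-Z_n\{\tfrac12\Xi^{cc}+\psi''(e,Y)\}.
$$
In the normal limit of $(Y,\mathbb{A},\Xi)$, with $Z=c^TY$,
\begin{gather*}
E(\mathbb{A}^i_j|Y)=E_\theta(A^i_jf_k)Y^k,\qquad E(\Xi^{cc}|Z)=\rho^{cc,c}Z,\\
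E(Y|Z)=eZ,\qquad E(YY^T|Z)=V+(Z^2-1)ee^T.
\end{gather*}
So the conditional mean of $q$ given $Z=z$ is
$$
R_2(z)=\tfrac12(F^{c,jk}G_{jk}+\psi_V)+\tfrac12(F^{c,cc}+\psi_e)(z^2-1)-(\tfrac12\rho^{cc,c}+\psi_e)z^2 .
$$

Let $k$ be smooth with compact support in $(0,1)$, and put $\varphi(z)=\int_{\Phi(-z)}^1k(\alpha)d\alpha$. All derivatives of $\varphi$ are bounded. By (\ref{post}),
$$
\int k(\alpha)P_\theta(U_n\le\alpha)d\alpha=E\varphi(Z_n)+n^{-1/2}E[\varphi'(Z_n)\{q+R_1(Z_n)\}]+o(n^{-1/2}).
$$
By the central limit theorem and uniform integrability, the last expectation tends to $E[\varphi'(Z)\{R_1(Z)+R_2(Z)\}]$. Lindeberg's replacement argument gives
$$
E\varphi(Z_n)=E\varphi(Z)+\tfrac16n^{-1/2}\lambda^{ccc}E\varphi'''(Z)+o(n^{-1/2}),
$$
and $E\varphi'''(Z)=E\{\varphi'(Z)(Z^2-1)\}$. The change of variable $\alpha=\Phi(-z)$ now yields the integrated form of (\ref{exp}), with the even polynomial $R=R_1+R_2+\frac16\lambda^{ccc}(z^2-1)$. Collecting terms,
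\begin{align*}
R(z)={}&e^i\partial_i\log\pi+\psi_V-\psi_e+\tfrac12(\beta^{cjk}+F^{c,jk})G_{jk}\\
&-\tfrac12\rho^{cc,c}+\tfrac16\Delta^{ccc}(z^2-1).
\end{align*}
By the definitions, $\beta^{ijk}+F^{i,jk}=\Delta^{ijk}+\Omega^{ijk}+\rho_0^{ij,k}[3]-\rho_1^{jk,i}$. Therefore
$$
(\beta^{cjk}+F^{c,jk})G_{jk}=(\Delta+\Omega)^{cjk}G_{jk}+2c_i\partial_jV^{ij}+\chi^c .
$$
Moreover $\rho^{cc,c}=\rho_0^{cc,c}+\frac13\Omega^{ccc}$, and direct differentiation gives
$$
\pi^{-1}\partial_i(\pi e^i)=e^i\partial_i\log\pi+c_i\partial_jV^{ij}+\psi_V-\psi_e-\tfrac12\rho_0^{cc,c}.
$$
These three identities give the stated form of $R$.

For the last assertion we use the following result (Bickel {\em et al.}, 1986; see also Jing and Wang, 2003). A standardized $U$-statistic of degree two, whose kernel has a finite third absolute moment and whose linear projection is non-lattice, has a one-term Edgeworth expansion with uniform remainder $o(n^{-1/2})$. Now $q+R_1(Z_n)$ is a constant plus a quadratic form in normalized centred sums. Separating the diagonal terms shows that $Z_n+n^{-1/2}\{q+R_1(Z_n)\}$ is such a statistic, with projection $c^Tf$, plus a constant times $n^{-1/2}$, plus $O_*(n^{-1})$. Remainders $O_*(n^{-1})$ do not alter the expansion. So (\ref{exp}) holds at each $\alpha$ with some polynomial, and the integrated form identifies it as $R$.
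\end{proof}

\subsection*{Proof of Theorem \ref{due}}

\begin{proof}
Suppose that the identity holds. The coefficient of $z^2$ gives $\Delta^{ccc}=0$ for all $c$, so $\Delta=0$. Put $y^i=\chi^i+\Omega^{ijk}G_{jk}$. The constant term gives $\Omega^{ccc}=3y^c$ whenever $c^TVc=1$, and therefore $\Omega^{ijk}=V^{ij}y^k[3]$. Contracting with $G_{jk}$ gives $y=\chi+(d+2)y$, that is, $y=-\chi/(d+1)$. This proves (\ref{iff}). Conversely, under (\ref{iff}) the last four terms of $R$ add up to
$$
\frac12\chi^c\left(1-\frac{d+2}{d+1}+\frac1{d+1}\right)=0 .
$$

Since $\log(|\hat G|/|\tilde G|)=G_{ij}(\tilde G^{-1}-\hat G^{-1})^{ij}+O_*(n^{-1})$, the curvature (\ref{gstar}) has
$$
\rho^{ij,k}=\rho_0^{ij,k}-V^{ij}\chi^k/(d+1).
$$
This is the second condition in (\ref{iff}). By (\ref{rho}), $\lambda+F[3]=\frac12(\rho_1[3]-\lambda)$, so the first condition is $\beta=\beta_*$. In (\ref{bstar}), replace expectations by sample averages and $\theta$ by $\tilde\theta$. By regularity this gives an array $B=\beta_*+O_*(n^{-1/2})$, which can be used in (\ref{warp}). Equation (\ref{peers}) now follows from Theorem \ref{uno}.

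When $d=1$ we have $V\chi=\rho_0-\rho_1$, so (\ref{bstar}) reduces to $\frac12\lambda+\frac32\rho_0$. Lowering the indices gives (\ref{scalarstar}), and (\ref{peers}) becomes $(\pi G^{-1/2})'=0$.
\end{proof}

\subsection*{Proof of Corollary \ref{tre}}

\begin{proof}
We have $K'=-E_\theta(u'')-E_\theta(\ell'u')$ and $J'=2E_\theta(uu')+E_\theta(\ell'u^2)$. With bars for sample means at $\theta$, and with errors $O_*(n^{-1})$, it follows that
\begin{align*}
\hat K-\tilde K&=-(\overline{u'}+K)+E_\theta(\ell'u')\bar f,\\
\hat J-\tilde J&=(\overline{u^2}-J)-E_\theta(\ell'u^2)\bar f .
\end{align*}
Since $Gf=\omega u$, the asymptotic regression coefficients of $\log(\hat K/\tilde K)$ and $\log(\hat J/\tilde J)$ on $\bar f$ are $\tau_K$ and $-\tau_J$. That of $\log(\Gamma_n/\Gamma_n^*)$ is therefore $\delta_{a,b}$.

Compare the given calibration with that of Theorem \ref{due}, using $c=G^{1/2}$. The value of $\Omega^{ccc}$ changes by $-3G^{-1/2}\delta_{a,b}$, and $\Delta^{ccc}$ changes from zero to $G^{-1/2}D$. In one dimension, contraction with $G_{jk}$ is the same as contraction with $c_jc_k$. Hence $G^{1/2}R$ changes by $-\delta_{a,b}+\frac16D(z^2+2)$. For the calibration of Theorem \ref{due} it equals $\{\log(\pi/\pi_G)\}'$.
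\end{proof}

\subsection*{Proof of Theorem \ref{quattro}}

\begin{proof}
Assume (ii). Then $\eta u=E_\theta(\ell'|\cF)$ and $\omega=\eta$. Both $u'$ and $u^2$ are $\cF$-measurable, so $\tau_K=\tau_J=0$. Corollary \ref{tre} with $\beta=\beta_*$ gives (i).

Now assume (i), so that $\delta_{a,b}=0$ in every regular one-parameter model. Integrals below are with respect to $\mu$. Extend $S$ to the cone over $\cP$ by $S(\cdot;tp)=S(\cdot;p)$ for $t>0$. Let $Hv$ and $H'(v,w)$ be the first and second derivatives of $-S(\cdot;p)$ in the directions $v,w\in\cB$. Homogeneity gives $Hp=0$, and propriety gives $\int p\,Hv=0$. It follows that
$$
K(v,w)=\int v\,Hw,\qquad T(v,w,z)=\int z\,H'(v,w)
$$
are the second and third derivatives of the convex function $-\int p\,S(\cdot;p)$. They are thus symmetric, and $K$ is positive semi-definite. Put
$$
\langle u_1,u_2\rangle=\int p\,u_1u_2,\quad J(v,w)=\langle Hv,Hw\rangle,\quad \cU=H(\cB),\quad \cN=\ker H .
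$$
Both $K$ and $J$ have null space $\cN$, and $\cU\perp1$. The set where $\dim\cU\ge2$ is open, and it is non-empty by non-degeneracy. Until the last step, $p$ is a density in this set.

Let $\int v=\int y=0$ and $v\notin\cN$. A short arc of $p+\theta v+\frac12\theta^2y$ is a regular model, because the expected score is strictly convex along it. At $\theta=0$ we have $u=Hv$ and $\omega=K(v,v)/J(v,v)$. With $z=v-\omega pu$, the condition $\delta_{a,b}=0$ reads
\begin{equation}\label{master}
(a-1)\frac{T(v,v,z)+K(z,y)}{K(v,v)}+\Bigl(b-\frac12\Bigr)\frac{\int zu^2}{J(v,v)}=0 .
\end{equation}

We shall use complex combinations, extending all forms complex-multilinearly and keeping the symbol $\cU$ for the complexified space. If $u_1,u_2\in\cU$ are real and orthonormal, then $\zeta=u_1+iu_2$ satisfies $\langle\zeta,\zeta\rangle=0$, and
\begin{equation}\label{indep}
\zeta\ \text{and}\ \zeta^2\ \text{are linearly independent}.
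\end{equation}
Indeed, otherwise $\zeta$ would be a multiple of an indicator function, which is impossible for a non-zero function with mean zero.

\medskip\noindent
{\em Step 1: $K=\eta J$ for some $\eta=\eta(p)>0$.}
Suppose first that $a\ne1$. Varying $y$ in (\ref{master}) gives $K(z,\cdot)=0$, that is, $K(v,\cdot)=\omega(v)J(v,\cdot)$. By symmetry, $\omega(v)=\omega(w)$ when $J(v,w)\ne0$. When $J(v,w)=0$, compare both with $v+w$. So $\omega$ does not depend on $v$.

Suppose next that $a=1$. Then $b\neq\frac12$, and (\ref{master}) becomes
\begin{equation}\label{quintic}
J(v,v)\int v(Hv)^2=K(v,v)\int p(Hv)^3\qquad\text{whenever}\ \int v=0 .
\end{equation}
Differentiate with respect to $v$ in a direction $w$ with $\int w=0$. Every term except $J(v,v)\int wu^2$ has the form $\int k\,Hw=\int w\,Hk$ with $k\in\cB$. Hence $u^2\in\cU+\mathbb{R}$, and taking means gives
\begin{equation}\label{alg}
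u^2-\langle u,u\rangle\in\cU\qquad\text{for all}\ u\in\cU .
\end{equation}
In particular $\zeta^2\in\cU$. Suppose that $K$ is not proportional to $J$. Choose a finite-dimensional space $E$ of functions with integral zero such that $H$ is injective on $E$, the forms $K$ and $J$ are not proportional on $E$, and $H(E)$ contains the real and imaginary parts of $\zeta$ and $\zeta^2$. On $E$ the polynomial $J(v,v)$ is positive definite in at least two variables, so it is irreducible over $\mathbb{R}$. It does not divide $K(v,v)$, so by (\ref{quintic}) it divides $\int p(Hv)^3$. Thus
$$
\int pu^3=3\Lambda(u)\langle u,u\rangle,\qquad u\in H(E),
$$
with $\Lambda$ linear. Differentiating at $u=\zeta$ shows that $\zeta^2-2\Lambda(\zeta)\zeta$ is orthogonal to $H(E)$, and so vanishes. This contradicts (\ref{indep}).

\medskip\noindent
{\em Step 2: the derivative of $K=\eta J$.}
Locally $\eta=K(v,v)/J(v,v)$ for a fixed $v$, so $\eta$ is smooth and homogeneous of degree zero. Let $\eta_z$ be its derivative in the direction $z$, and put $m=\eta p$. Step 1 says that $H(mu)=u$ for $u\in\cU$. Hence $\cB=m\,\cU\oplus\cN$, and $k\mapsto H(mk)$ is the orthogonal projection on $\cU$. Moreover,
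\begin{equation}\label{dual}
k\in\cU\quad\text{if and only if}\quad\int zk=0\ \text{ for all }z\in\cN .
\end{equation}
Necessity follows from the symmetry of $K$. For sufficiency, put $r=k-H(mk)$ and take $z=mr\in\cN$, which gives $\int mr^2=0$.

Differentiating $K(v,w)=\int m\,Hv\,Hw$ in any direction $z$ gives
$$
T(v,w,z)=\int(\eta z+\eta_zp)\,Hv\,Hw+T(v,z,mHw)+T(w,z,mHv).
$$
For $v,w\in\cN$ this gives $T(v,w,\cdot)=0$. For $v,w\in m\,\cU$ it gives
\begin{equation}\label{T}
T(v,w,z)=-\eta\int z\,Hv\,Hw-\eta_z\langle Hv,Hw\rangle .
\end{equation}
By decomposing $v$ and $w$, we see that (\ref{T}) also holds for all $v,w$ when $z\in\cN$.

Fix a unit vector $u_0\in\cU$. By (\ref{T}), $\eta_z=\int zg$ for all $z$, where $g=-H'(mu_0,mu_0)-\eta u_0^2\in\cB$. Then (\ref{dual}) and (\ref{T}) give
\begin{equation}\label{gauss}
H'(v,w)+\eta\,Hv\,Hw+\langle Hv,Hw\rangle g\in\cU\qquad\text{for all}\ v,w .
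\end{equation}
Homogeneity of $\eta$ gives $g\perp1$. Also $g\perp\cU$. To see this, take orthonormal $u_1,u_2\in\cU$ and evaluate $T(mu_1,mu_1,mu_2)=T(mu_1,mu_2,mu_1)$ by (\ref{T}). The result is $\langle g,u_2\rangle=0$.

\medskip\noindent
{\em Step 3: products in $\cU$.}
We claim that
\begin{equation}\label{umb}
u_1u_2-\langle u_1,u_2\rangle u_0^2\in\cU\qquad\text{for all}\ u_1,u_2\in\cU .
\end{equation}
If $a=1$, this follows from (\ref{alg}) by polarization. If $a\ne1$, take $v=mu+z$ in (\ref{master}), where $u\in\cU$ is a unit vector, $z\in\cN$ and $\int z=0$. By (\ref{T}),
\begin{equation}\label{vert}
\Bigl(b-a+\frac12\Bigr)\int zu^2=(a-1)\frac{\eta_z}{\eta}.
\end{equation}
The coefficient on the left is non-zero, and the right side does not depend on $u$. So $\int z(u^2-u_0^2)=0$. This also holds for $z=p$, and hence for all $z\in\cN$. Now (\ref{dual}) and polarization give (\ref{umb}).

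\medskip\noindent
{\em Step 4: $\eta$ is locally constant.}
Let $k_q\in\cU_q$ depend smoothly on $q$ near $p$, and let $\partial_wk$ be its derivative at $p$ in the direction $w$. Differentiate $k_q=H_q(m_qk_q)$, and use (\ref{gauss}) and (\ref{umb}). This gives
\begin{equation}\label{section}
\partial_wk+\langle k,Hw\rangle(\eta u_0^2+g)\in\cU .
\end{equation}
By the Gram--Schmidt procedure we can choose $\zeta_q$ as in (\ref{indep}), depending smoothly on $q$. By (\ref{umb}), applied at $q$, we have $\zeta_q^2\in\cU_q$. By (\ref{indep}) there is a complex direction $w$ with $\langle\zeta,Hw\rangle=0$ and $\langle\zeta^2,Hw\rangle=1$.

Taking $k=\zeta$ in (\ref{section}) gives $\partial_w\zeta\in\cU$. Hence $\partial_w(\zeta^2)=2\zeta\,\partial_w\zeta$ lies in $\cU+\mathbb{C}u_0^2$, by (\ref{umb}). Taking $k=\zeta^2$ then gives $g\in\cU+\mathbb{C}u_0^2$. Since $g$ and $\cU$ are orthogonal to $1$, while $\langle u_0^2,1\rangle=1$, we get $g\in\cU$. But $g\perp\cU$, so $g=0$.

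It follows that (\ref{alg}) also holds when $a\neq1$. Indeed, the right side of (\ref{vert}) is now zero, and (\ref{dual}) applies to $u^2-\langle u,u\rangle$. So $\cA_p=\cU_p+\mathbb{R}$ is an algebra, and by (\ref{gauss}) it contains every $H'(v,w)$. The orthogonal projection on it is
$$
\Pi_pk=H(\eta pk)+\int pk .
$$

\medskip\noindent
{\em Step 5: the algebra does not depend on $p$.}
Let $p_t$, $0\le t\le1$, be a segment in $\cP$ with $\dim\cU_{p_t}\ge2$ for $t<1$. By Step 4, $\eta$ is constant for $t<1$. For $k\in\cA_{p_0}$ put $r_t=k-\Pi_{p_t}k$. Then $r_t\perp\cA_{p_t}$. The derivative of $r_t$ is a sum of values of $H$ and $H'$ and a constant, so it lies in $\cA_{p_t}$. Therefore
$$
\frac{d}{dt}\int p_tr_t^2=\int(p_1-p_0)r_t^2\le c_2\int p_tr_t^2
$$
for a constant $c_2$. As $r_0=0$, Gronwall's inequality gives $r_t=0$ for $t<1$. Letting $t\to1$ in the formula for $\Pi_{p_t}k$ gives $\cA_{p_0}\subset\cA_{p_1}$, and in particular $\dim\cU_{p_1}\ge2$. Thus, along a segment starting where $\dim\cU\ge2$, there is no first point with $\dim\cU\le1$. By convexity, $\dim\cU\ge2$ throughout $\cP$, and both $\eta$ and $\cA=\cA_p$ are constant.

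Let $\cF$ be the $\sigma$-field generated by $\cA$. Since $\cA$ is an algebra of bounded functions containing the constants, the monotone class theorem gives $\Pi_pk=E_p(k|\cF)$. For $\int v=0$ it follows that
$$
\eta Hv=E_p(v/p\,|\,\cF)=\frac{E_\mu(v|\cF)}{E_\mu(p|\cF)} .
$$
Integration along segments gives (ii).

Finally, let $S$ be strictly proper. For $k\in\cB$ put $r=k-\Pi_pk\in\cB$. For small $t$, the densities $p$ and $p(1+tr)$ belong to $\cP$ and receive the same score, so $r=0$. Every element of $\cB$ is then $\cF$-measurable, and $E_\mu(p|\cF)=p$.
\end{proof}

\section*{References}

\begin{description}
\item Bickel, P.J., G\"otze, F., van Zwet, W.R. (1986). The Edgeworth expansion for $U$-statistics of degree two. {\em Ann.\ Statist.}, {\bf 14}, 1463--1484.
\item Bissiri, P.G., Holmes, C.C., Walker, S.G. (2016). A general framework for updating belief distributions. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 78}, 1103--1130.
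\item Chandler, R.E., Bate, S. (2007). Inference for clustered data using the independence loglikelihood. {\em Biometrika}, {\bf 94}, 167--183.
\item Chang, I.H., Mukerjee, R. (2008). Bayesian and frequentist confidence intervals arising from empirical-type likelihoods. {\em Biometrika}, {\bf 95}, 139--147.
\item Datta, G.S., Ghosh, J.K. (1995). On priors providing frequentist validity for Bayesian inference. {\em Biometrika}, {\bf 82}, 37--45.
\item Datta, G.S., Mukerjee, R. (2004). {\em Probability Matching Priors: Higher Order Asymptotics}. Springer, New York.
\item Dawid, A.P., Musio, M., Ventura, L. (2016). Minimum scoring rule inference. {\em Scand.\ J.\ Statist.}, {\bf 43}, 123--138.
\item Fang, K.-T., Mukerjee, R. (2006). Empirical-type likelihoods allowing posterior credible sets with frequentist validity: higher-order asymptotics. {\em Biometrika}, {\bf 93}, 723--733.
\item Giummol\`e, F., Mameli, V., Ruli, E., Ventura, L. (2019). Objective Bayesian inference with proper scoring rules. {\em TEST}, {\bf 28}, 728--755. arXiv:1711.10819.
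\item Hall, P. (1992). On the removal of skewness by transformation. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 54}, 221--228.
\item Hamilton, R.S. (1982). The inverse function theorem of Nash and Moser. {\em Bull.\ Amer.\ Math.\ Soc.}, {\bf 7}, 65--222.
\item Jing, B.-Y., Wang, Q. (2003). Edgeworth expansion for $U$-statistics under minimal conditions. {\em Ann.\ Statist.}, {\bf 31}, 1376--1391.
\item Luo, Y., Cacicedo Germano, E. (2026). Learning rate selection for generalized Bayesian posteriors by covariance matching. arXiv:2612.21191.
\item Lyddon, S.P., Holmes, C.C., Walker, S.G. (2019). General Bayesian updating and the loss-likelihood bootstrap. {\em Biometrika}, {\bf 106}, 465--478.
\item Mameli, V., Ventura, L. (2015). Higher-order asymptotics for scoring rules. {\em J.\ Statist.\ Plann.\ Inf.}, {\bf 165}, 13--26.
\item Miller, J.W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. {\em J.\ Mach.\ Learn.\ Res.}, {\bf 22}(168), 1--53.
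\item Mukerjee, R. (2008). Data-dependent probability matching priors for empirical and related likelihoods. {\em IMS Collections}, {\bf 3}, 60--70.
\item Nakagawa, T., Hashimoto, S. (2021). On default priors for robust Bayesian estimation with divergences. {\em Entropy}, {\bf 23}, 29.
\item Pauli, F., Racugno, W., Ventura, L. (2011). Bayesian composite marginal likelihoods. {\em Statist.\ Sin.}, {\bf 21}, 149--164.
\item Peers, H.W. (1965). On confidence points and Bayesian probability points in the case of several parameters. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 27}, 9--16.
\item Ribatet, M., Cooley, D., Davison, A.C. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. {\em Statist.\ Sin.}, {\bf 22}, 813--845.
\item Syring, N., Martin, R. (2019). Calibrating general posterior credible regions. {\em Biometrika}, {\bf 106}, 479--486.
\item Tibshirani, R. (1989). Noninformative priors for one parameter of many. {\em Biometrika}, {\bf 76}, 604--608.
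\item Ventura, L., Cabras, S., Racugno, W. (2010). Default prior distributions from quasi- and quasi-profile likelihoods. {\em J.\ Statist.\ Plann.\ Inf.}, {\bf 140}, 2937--2942.
\item Welch, B.L., Peers, H.W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 25}, 318--329.
\end{description}

\end{document}
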